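# Two-sided bounds for the whole spectrum of augmented Lagrangian preconditioners: applications to mixed-dimensional and fictitious domain methods on graded meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzi, Feder, Heltai and Mugnaioni bounded from below the smallest eigenvalue produced by the ideal augmented Lagrangian preconditioner for symmetric saddle point systems. Their bound is mesh independent under a uniform inf-sup condition, a global inverse estimate and a bound on a fluctuation term. We weight the augmentation with the local mesh size and determine every eigenvalue up to a constant factor. The setting is a coercive scalar second-order problem constrained on a boundary, an interface or a subdomain, with elements of fixed degree on shape-regular meshes. For a fixed augmentation parameter, the $j$th eigenvalue of the preconditioned Schur complement is equivalent to the $j$th eigenvalue of the discrete inf-sup problem. The meshes may be non-matching and strongly graded, and their only required compatibility is that the linear system be nonsingular. An example shows that no constant weight has this property. For interface problems with distributed multipliers, under stability and mesh-ratio assumptions, we obtain the sharp dependence of each eigenvalue on the coefficient jump. On quasi-uniform immersed meshes we also analyze the two-parameter modified preconditioner.

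## 1. Introduction

Enforcing a constraint on a partial differential equation by a Lagrange multiplier leads, after discretization, to a linear system

$$
\begin{pmatrix}A&C^T\\ C&0\end{pmatrix}\begin{pmatrix}\mathbf u\\ \boldsymbol\lambda\end{pmatrix}=\begin{pmatrix}\mathbf f\\ \mathbf g\end{pmatrix}.\tag{1.1}
$$

In mixed-dimensional and fictitious domain methods the multiplier has its own mesh, placed on a boundary, an interface or an immersed body. This mesh and the background mesh are generated independently, and either may be refined locally.

We use the abstract setting of [1, 5]. Let $V$ be a real Hilbert space, $\Lambda\subseteq H\equiv H'\subseteq\Lambda'$ a Gelfand triple, and $L\colon V\to\Lambda$ bounded and onto. Let $a_0$ be a symmetric bilinear form with $0\le a_0(v,v)\le c_a\|v\|_V^2$. Given $f\in V'$ and $g\in\Lambda$, one seeks $(u,\lambda)\in V\times\Lambda'$ with

$$
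a_0(u,v)+\langle Lv,\lambda\rangle=\langle f,v\rangle\quad\forall v\in V,\qquad Lu=g.\tag{1.2}
$$

System (1.1) is the Galerkin discretization in spaces $V_h\subset V$ and $\Lambda_h\subset H$ of dimensions $n$ and $m$. We assume throughout that it is nonsingular, that is, $C$ has full row rank and $\ker A\cap\ker C=\{\mathbf 0\}$.

### 1.1. Motivation and main contributions

Augmented Lagrangian (AL) preconditioners [4] add a penalty to the leading block and approximate the resulting Schur complement by a scaled mass matrix. The penalty can be added algebraically, as in [2, 3], or in the variational form, as in grad-div stabilization [11].

Benzi, Feder, Heltai and Mugnaioni [1] analyze the variational penalty $\gamma h^{-2s}(Lu_h-g,Lv_h)_H$. Their main result [1, Theorems 5.1 and 5.4] assumes the discrete inf-sup condition and the inverse estimate $\|\mu_h\|_{\Lambda'}\ge ch^s\|\mu_h\|_H$. It places the preconditioned spectrum in $[\eta,1]$, where

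$$
\eta\ge\Bigl(1+\frac{c_a}{\gamma\tilde\beta_h^2}+\frac{c_\kappa}{\tilde\beta_h^2}\Bigr)^{-1}.\tag{1.3}
$$

Here $\tilde\beta_h$ is the inf-sup constant for the norm $h^s\|\cdot\|_H$. The number $c_\kappa$ bounds $h^{-2s}\|(I-\pi_H)Lv_h\|_H^2/\|v_h\|_V^2$, where $\pi_H$ is the $H$-orthogonal projector onto $\Lambda_h$.

Boundedness of $c_\kappa$ is an extra hypothesis, verified in [1] for one example on quasi-uniform meshes. The analyses in [2, 3], and that of Feder's later block diagonal preconditioner [9], also assume a quasi-uniform multiplier mesh. Moreover, (1.3) is one-sided, concerns a single eigenvalue, and degenerates through $c_a$ when a coefficient jump grows.

We replace the global mesh size by the local one. Let $\nu_1\le\dots\le\nu_m$ be the eigenvalues of the preconditioned Schur complement, so that $\eta=\nu_1$. Let $\beta_1\le\dots\le\beta_m$ be the singular values of the constraint in the natural norms of $V$ and $\Lambda'$, so that $\beta_1$ is the discrete inf-sup constant. Our main result, Theorem 5.6, is

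$$
c^{-1}\min\{1,\gamma\}\,\beta_j^2\le\nu_j\le c\max\{1,\gamma\}\,\beta_j^2,\qquad j=1,\dots,m.\tag{1.4}
$$

It holds for coercive problems in $H^1$ with trace or restriction constraints, discretized by elements of fixed degree on shape-regular meshes. No uniform inf-sup condition, quasi-uniformity, mesh ratio or bound on $c_\kappa$ is assumed. The lower bound holds for any space $V_h$ for which (1.1) is nonsingular. In particular, for fixed $\gamma$, inf-sup stability is both necessary and sufficient for a mesh-independent spectrum.

Three results complement (1.4).

* The local weight is needed. For an inf-sup stable pair on shape-regular graded meshes, $\eta$ decays exponentially in $m$ for every constant weight and every $\gamma$ (Proposition 5.8).
* For distributed multipliers with relative coefficient jump $J\ge1$ and fixed $\gamma$, the eigenvalue $\nu_j$ is equivalent to $\theta_j^2+1/J$. Here $\theta_j$ are the singular values of the coupling with the background space alone (Theorem 6.1). This requires a stable immersed pair and a background mesh that is locally not much coarser than the immersed one.
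* Suppose also that the background pair is stable and the immersed mesh is quasi-uniform. The modified preconditioner used in [1, 3] then has an eigenvalue of size $O(h^2)$ when its parameters are fixed. Taking its second parameter to be a small multiple of $h^2$ gives real spectral bounds uniform in $h$ and $J$ (Theorem 6.2).

Several of our tools are classical. Locally weighted multiplier norms go back to Pitkäranta [15], and weighted inverse estimates of the type used here are proved by Dahmen et al. [8]. Verfürth's argument [17] passes from a mesh-dependent inf-sup condition to the natural one, and we extend this passage to all singular values. Our preconditioning results concern eigenvalues with exact block solves.

### 1.2. Outline

Sections 2 and 3 fix the notation and the weighted formulation. Section 4 compares two inf-sup spectra. Section 5 contains the main theorem, the counterexample and an error estimate. Section 6 treats distributed multipliers, and Section 7 draws conclusions.

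## 2. Notation

The norm and seminorm of $H^s(D)$ are $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$, and $\mathcal B_r(x)$ is an open ball. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the geometry and on the constants in the stated assumptions. In particular, $c$ does not depend on the mesh sizes, on $j$ or on $\gamma$. We write $a\simeq b$ if $a\lesssim b\lesssim a$.

Symmetric matrices are ordered as quadratic forms, and $|\mathbf q|_X^2=\mathbf q^TX\mathbf q$. For $Y$ symmetric positive definite (SPD), $\operatorname{eig}_j(X,Y)$ is the $j$th smallest eigenvalue of $Y^{-1}X$. If $X$ is also SPD, the reciprocal of this number is the $j$th largest eigenvalue of the pencil $(X^{-1},Y^{-1})$.

Let $B$ be a bounded map of a Hilbert space onto $\mathbb R^m$, and let $X=BB^*$. We repeatedly use the standard identities (see, e.g., [14])

$$
|\boldsymbol\mu|_X=\sup_{v\neq0}\frac{\boldsymbol\mu^TBv}{\|v\|},\qquad |\mathbf q|_{X^{-1}}=\min_{Bv=\mathbf q}\|v\|.\tag{2.1}
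$$

The minimizer is $B^*X^{-1}\mathbf q$, which is linear in $\mathbf q$.

We give $\Lambda$ the equivalent quotient norm induced by $L$, so that $\|\mu\|_{\Lambda'}=\sup_{v\in V}\langle Lv,\mu\rangle/\|v\|_V$.

## 3. Weighted augmented Lagrangian formulation

Let $\omega$ be a bounded, self-adjoint and coercive operator on $H$, called the weight. Set

$$
\|z\|_\omega^2=(\omega z,z)_H,\qquad\|\mu\|_{\omega^{-1}}^2=(\omega^{-1}\mu,\mu)_H,\qquad |z|_h=\sup_{0\ne\mu_h\in\Lambda_h}\frac{(z,\mu_h)_H}{\|\mu_h\|_{\omega^{-1}}}.
$$

Then $|z|_h\le\|z\|_\omega$. For $\gamma>0$ let $\tilde a(u,v)=a_0(u,v)+\gamma(\omega Lu,Lv)_H$. The augmented scheme defines $(u_h,\lambda_h)\in V_h\times\Lambda_h$ by

$$
\begin{aligned}
\tilde a(u_h,v_h)+(Lv_h,\lambda_h)_H&=\langle f,v_h\rangle+\gamma(\omega g,Lv_h)_H&&\forall v_h\in V_h,\\
(Lu_h,\mu_h)_H&=(g,\mu_h)_H&&\forall\mu_h\in\Lambda_h.
\end{aligned}\tag{3.1}
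$$

The scheme of [1] is the case $\omega=h^{-2s}I$.

The abstract analysis uses four inequalities, which we prove for finite element spaces in Section 5.1.

* **(H1)** $\|\mu_h\|_{\omega^{-1}}^2\le c_B\|\mu_h\|_{\Lambda'}^2$ for all $\mu_h\in\Lambda_h$.
* **(H2)** $\|Lv\|_\omega^2\le c_0|Lv|_h^2+c_P\|v\|_V^2$ for all $v\in V_h$.
* **(H3)** $\|v\|_V^2\le c_E\bigl(a_0(v,v)+|Lv|_h^2\bigr)$ for all $v\in V_h$.
* **(H4)** There is a linear map $I_h\colon V\to V_h$ with $\|I_hv\|_V^2\le c_I\|v\|_V^2$ and $|L(v-I_hv)|_h^2\le c_I\|v\|_V^2$.

### 3.1. Algebraic problem

Let $\psi_1,\dots,\psi_m$ be a basis of $\Lambda_h$, and define $B\colon V\to\mathbb R^m$ by $(Bv)_i=(Lv,\psi_i)_H$. Then $C$ represents the restriction of $B$ to $V_h$. Let $T$ and $\widetilde A$ represent $(\cdot,\cdot)_V$ and $\tilde a$ on $V_h$, and put

$$
W_{il}=(\omega^{-1}\psi_i,\psi_l)_H,\qquad N=BB^*,\qquad S=CT^{-1}C^T.
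$$

By (2.1), $N$ is the Gram matrix of the $\Lambda'$ norm and $S\le N$. Also $|Lv|_h=|Bv|_{W^{-1}}$.

The matrix of (3.1) and its ideal AL preconditioner are

$$
\widetilde{\mathcal A}_\gamma=\begin{pmatrix}\widetilde A&C^T\\ C&0\end{pmatrix},\qquad
\widetilde{\mathcal P}_\gamma=\begin{pmatrix}\widetilde A&C^T\\ 0&-\gamma^{-1}W\end{pmatrix}.
$$

With $S_\gamma=\gamma C\widetilde A^{-1}C^T$ we have

$$
\widetilde{\mathcal A}_\gamma\widetilde{\mathcal P}_\gamma^{-1}=\begin{pmatrix}I&0\\ C\widetilde A^{-1}&S_\gamma W^{-1}\end{pmatrix}.
$$

The preconditioned spectrum therefore consists of $1$, repeated $n$ times, and the numbers

$$
\nu_j=\operatorname{eig}_j(S_\gamma,W),\qquad j=1,\dots,m.
$$

The algebraic, or projected, augmentation replaces $\widetilde A$ by the SPD matrix $A+\gamma C^TW^{-1}C$. We denote the corresponding quantities by $\widehat S_\gamma$ and $\hat\nu_j$. Since $|z|_h\le\|z\|_\omega$, this matrix is at most $\widetilde A$, so $\nu_j\le\hat\nu_j$.

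## 4. Connection between natural and mesh-dependent inf-sup spectra

Define

$$
\beta_j^2=\operatorname{eig}_j(S,N)\in(0,1],\qquad\tilde\beta_j^2=\operatorname{eig}_j(S,W).
$$

In our applications $N$ represents a negative Sobolev norm and $W$ is a weighted mass matrix. They are not uniformly spectrally equivalent. Nevertheless, $\beta_j$ is comparable to $\min\{1,\tilde\beta_j\}$.

**Lemma 4.1.** *For every $j$, (H1) implies $\tilde\beta_j^{-2}\le c_B\beta_j^{-2}$, and (H4) implies $\beta_j^{-2}\le2c_I(1+\tilde\beta_j^{-2})$.*

*Proof.* Condition (H1) says that $W\le c_BN$, so the first claim follows from the min-max principle.

For the second, let $\mathbf q\in\mathbb R^m$ and $v=B^*N^{-1}\mathbf q$. Then $Bv=\mathbf q$ and $\|v\|_V=|\mathbf q|_{N^{-1}}$. Define a linear map by $Q\mathbf q=B(v-I_hv)$. By (2.1) and (H4),

$$
|\mathbf q-Q\mathbf q|_{S^{-1}}^2\le\|I_hv\|_V^2\le c_I|\mathbf q|_{N^{-1}}^2,\qquad|Q\mathbf q|_{W^{-1}}^2\le c_I|\mathbf q|_{N^{-1}}^2.
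$$

There is a subspace $U$ of codimension $j-1$ on which $|\cdot|_{S^{-1}}^2\le\tilde\beta_j^{-2}|\cdot|_{W^{-1}}^2$. The subspace $\{\mathbf q:Q\mathbf q\in U\}$ has codimension at most $j-1$, and on it

$$
|\mathbf q|_{S^{-1}}^2\le2|\mathbf q-Q\mathbf q|_{S^{-1}}^2+2|Q\mathbf q|_{S^{-1}}^2\le2c_I(1+\tilde\beta_j^{-2})|\mathbf q|_{N^{-1}}^2.
$$

By min-max, this bounds the $j$th largest eigenvalue of $(S^{-1},N^{-1})$, which is $\beta_j^{-2}$. ∎

## 5. Preconditioning and two-sided spectral analysis

**Theorem 5.1.** *Let $\gamma>0$ and $1\le j\le m$. Then $0<\nu_j\le\hat\nu_j\le1$. Under (H2),*

$$
\nu_j\ge\Bigl(c_0+\frac{c_a}{\gamma\tilde\beta_j^2}+\frac{c_P}{\tilde\beta_j^2}\Bigr)^{-1}.\tag{5.1}
$$

*Under (H1) and (H2), it follows that $\nu_j\gtrsim\min\{1,\gamma\}\beta_j^2$. Under (H3) and (H4),*

$$
\hat\nu_j\le2c_I(1+c_E)\max\{1,\gamma\}\,\beta_j^2.\tag{5.2}
$$

*Under all four conditions, $\hat\nu_j\simeq\min\{1,\gamma\beta_j^2\}$ for $\gamma\ge1$.*

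*Proof.* Given $\mathbf q$, choose $v\in V_h$ with $Bv=\mathbf q$ and $\|v\|_V=|\mathbf q|_{S^{-1}}$. By (2.1) and (H2),

$$
|\mathbf q|_{S_\gamma^{-1}}^2\le\gamma^{-1}a_0(v,v)+\|Lv\|_\omega^2\le c_0|\mathbf q|_{W^{-1}}^2+(c_a/\gamma+c_P)|\mathbf q|_{S^{-1}}^2.
$$

Taking the $j$th largest eigenvalue relative to $W^{-1}$ gives (5.1). Lemma 4.1 and $\beta_j\le1$ then give the lower bound in terms of $\beta_j$.

Next define the positive semidefinite matrix $F$ by

$$
|\mathbf q|_F^2=\min\{a_0(v,v):v\in V_h,\ Bv=\mathbf q\}.
$$

The algebraic penalty is constant on this constraint set, so (2.1) gives the familiar identity

$$
\widehat S_\gamma^{-1}=W^{-1}+\gamma^{-1}F.\tag{5.3}
$$

Hence $1/\hat\nu_j=1+\xi_j/\gamma$, where $\xi_j\ge0$ is the $j$th largest eigenvalue of $(F,W^{-1})$. In particular $\hat\nu_j\le1$.

Condition (H3) gives $S^{-1}\le c_E(F+W^{-1})$, and thus $\tilde\beta_j^{-2}\le c_E(1+\xi_j)$. By Lemma 4.1,

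$$
\beta_j^{-2}\le2c_I(1+c_E)(1+\xi_j)\le2c_I(1+c_E)\max\{1,\gamma\}/\hat\nu_j,
$$

which is (5.2). Finally, $F\le c_aS^{-1}$ and (H1) give $\xi_j\le c_ac_B\beta_j^{-2}$. So $\hat\nu_j\gtrsim\min\{1,\gamma\beta_j^2\}$, which proves the last claim. ∎

**Remark 5.2.** For $\omega=h^{-2s}I$ we have $|z|_h=h^{-s}\|\pi_Hz\|_H$. Then (H2) holds with $c_0=1$ and $c_P=c_\kappa$, and (1.3) is the case $j=1$ of (5.1).

The two augmentations differ for large $\gamma$. By (5.3), $\hat\nu_1\to1$ as $\gamma\to\infty$. On the other hand,

$$
|\boldsymbol\mu|_{S_\gamma}^2=\sup_{0\ne v\in V_h}\frac{(Lv,\mu_h)_H^2}{\gamma^{-1}a_0(v,v)+\|Lv\|_\omega^2}\tag{5.4}
$$

increases to the supremum of $(z,\mu_h)_H^2/\|z\|_\omega^2$ over $0\ne z\in L(V_h)$. By the equality case of the Cauchy–Schwarz inequality, $\nu_1\to1$ if and only if $\omega^{-1}\Lambda_h\subset L(V_h)$. The clustering at $1$ described in [1, Section 7] thus requires this inclusion.

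### 5.1. Mesh-independence of the constants

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope, and let $\Gamma\subset\overline\Omega$ be compact and connected. We take $V=H^1(\Omega)$, or $V=H_0^1(\Omega)$ with $\Gamma\subset\Omega$. There are two geometric cases.

* For some $k\in(d-2,d)$, the set $\Gamma$ carries a measure $\sigma$ with $\sigma(\mathcal B_r(x))\simeq r^k$ for $x\in\Gamma$ and $0<r\le1$. The main examples are Lipschitz boundaries and interfaces, for which $k=d-1$.
* The set $\Gamma$ is the closure of a Lipschitz domain, $\sigma$ is Lebesgue measure, and $k=d$.

Let $H=L^2(\Gamma,\sigma)$, $Lv=v|_\Gamma$ and $\Lambda=L(V)$.

The multiplier mesh is a finite cover of $\Gamma$ by compact cells $K\subset\Gamma$ of diameter $h_K>0$, whose pairwise intersections have measure zero. The patch $P_K$ is the union of the cells that meet $K$. We choose for $\omega$ the multiplication operator given by

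$$
\omega|_K=h_K^{-\alpha},\qquad\alpha=k-d+2.\tag{5.5}
$$

Thus $\alpha=1$ for boundary multipliers and $\alpha=2$ for distributed ones, as in [1]. The local weight gives the same sparsity pattern as a constant one.

We assume the following, with a fixed $\rho\in(0,1/4]$ and fixed implied constants.

* **(M1)** Each $K$ contains a point $x_K$ with $\Gamma\cap\mathcal B_{4\rho h_K}(x_K)\subset K$. Cells that meet satisfy $h_{K'}\ge\rho h_K$.
* **(M2)** Each $\mu_h\in\Lambda_h$ is Lipschitz on each cell, and
$$\sup_K|\mu_h|+h_K\operatorname{Lip}(\mu_h|_K)\lesssim h_K^{-k/2}\|\mu_h\|_{0,\Gamma\cap\mathcal B_{\rho h_K}(x_K)}.$$
* **(M3)** For each $K$ there is $\chi_K\in\Lambda_h$, vanishing outside $P_K$, with $0\le\chi_K\le1$ and $\int_\Gamma\chi_K\gtrsim h_K^k$.

These conditions hold for the usual continuous and discontinuous elements of fixed degree on shape-regular conforming meshes. Indeed, (M2) is norm equivalence on the reference cell, and $\chi_K$ is a hat function or a characteristic function.

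By (M1), $\sigma(K)\simeq h_K^k$ and $\operatorname{diam}P_K\lesssim h_K$. Comparing measures shows that each cell has a bounded number of neighbors, so the patches have bounded overlap.

The first lemma is an inverse estimate of the type studied in [8].

**Lemma 5.3.** *For each $\mu_h\in\Lambda_h$ there is $v\in V$ with $(Lv,\mu_h)_H\gtrsim\|\mu_h\|_{\omega^{-1}}^2$ and $\|v\|_{1,\Omega}\lesssim\|\mu_h\|_{\omega^{-1}}$. In particular, (H1) holds.*

*Proof.* If $K\ne K'$, then $x_{K'}\notin\mathcal B_{4\rho h_K}(x_K)$, since otherwise $K\cap K'$ would have positive measure. By symmetry, the balls $\mathcal B_{2\rho h_K}(x_K)$ are pairwise disjoint.

Let $0\le b_K\le1$ be supported in such a ball, equal to $1$ on $\mathcal B_{\rho h_K}(x_K)$, and satisfy $|\nabla b_K|\lesssim h_K^{-1}$. Extend $\mu_h|_K$ to a function $\mu_K$ on $\mathbb R^d$ with the same supremum norm and Lipschitz constant. Put $v=\sum_Kh_K^\alpha b_K\mu_K$. By (M2),

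$$
(Lv,\mu_h)_H\ge\sum_Kh_K^\alpha\|\mu_h\|_{0,\Gamma\cap\mathcal B_{\rho h_K}(x_K)}^2\gtrsim\|\mu_h\|_{\omega^{-1}}^2,
$$

$$
\|v\|_{1,\Omega}^2\lesssim\sum_Kh_K^{2\alpha+d-2-k}\|\mu_h\|_{0,K}^2=\|\mu_h\|_{\omega^{-1}}^2.
$$

If $V=H_0^1(\Omega)$, multiply $v$ by a fixed function in $C_c^\infty(\Omega)$ that equals $1$ near $\Gamma$. ∎

The next lemma replaces the hypothesis on $c_\kappa$. It uses no stability property of $\pi_H$ in Sobolev or weighted norms, since such properties can fail on graded meshes [7]. We localize the trace norm on patches instead, as in [18].

**Lemma 5.4.** *For all $v\in H^1(\Omega)$ we have $\|Lv\|_\omega^2\lesssim|Lv|_h^2+\|v\|_{1,\Omega}^2$. In particular, (H2) holds.*

*Proof.* Extend $v$ boundedly to $H^1(\mathbb R^d)$ and let $z=Lv$. There is $G\in H$ with $\|G\|_H\lesssim\|v\|_{1,\Omega}$ such that, for every measurable $P\subset\Gamma$,

$$
\int_P\int_P|z(x)-z(y)|^2\,d\sigma\,d\sigma\lesssim(\operatorname{diam}P)^{k+\alpha}\int_PG^2\,d\sigma.\tag{5.6}
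$$

For $k<d$, take $G(x)^2=\int_\Gamma|z(x)-z(y)|^2|x-y|^{-k-\alpha}\,d\sigma(y)$. The bound on $\|G\|_H$ is then the trace theorem $H^1(\mathbb R^d)\to B^{\alpha/2}_{2,2}(\Gamma)$ of Jonsson and Wallin [12]. For $k=d$, use the almost everywhere inequality $|z(x)-z(y)|\le|x-y|(G(x)+G(y))$, where $G$ is a multiple of the maximal function of $|\nabla v|$ [10].

Let $m_K=\int_\Gamma\chi_K\simeq h_K^k$ and $z_K=(z,\chi_K)_H/m_K$. Jensen's inequality and (5.6) give

$$
\|z-z_K\|_{0,K}^2\le\frac1{m_K}\int_K\int_{P_K}|z(x)-z(y)|^2\,d\sigma\,d\sigma\lesssim h_K^\alpha\int_{P_K}G^2\,d\sigma.
$$

Summing with the weights $h_K^{-\alpha}$ and using bounded overlap,

$$
\|z\|_\omega^2\lesssim\|v\|_{1,\Omega}^2+\Sigma,\qquad\Sigma=\sum_Kh_K^{-\alpha}m_Kz_K^2.
$$

The multiplier $\mu_h=\sum_Kh_K^{-\alpha}z_K\chi_K$ satisfies $(z,\mu_h)_H=\Sigma$. Bounded overlap, (M1) and $\chi_K^2\le\chi_K$ give $\|\mu_h\|_{\omega^{-1}}^2\lesssim\Sigma$. Hence $\Sigma\lesssim|z|_h^2$. ∎

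So far $V_h$ has been arbitrary. We call it a *Lagrange space* if it is the space of continuous elements of a fixed degree on a shape-regular conforming mesh of simplices or parallelotopes $\tau$, of diameter $h_\tau$. For these spaces, solvability alone controls the local mesh ratio.

**Lemma 5.5.** *If $V_h$ is a Lagrange space and $C$ has full row rank, then $h_\tau\lesssim h_K$ whenever $\tau\cap K\ne\emptyset$, and (H4) holds.*

*Proof.* Let $P_\tau$ be the union of the elements that meet $\tau$. Let $r$ be a mesh-independent integer that bounds the dimension of $V_h|_{P_\tau}$. Fix $x\in\tau\cap K$.

The sum of the vertex hat functions of $\tau$ equals $1$ at $x$, vanishes outside $P_\tau$, and has Lipschitz constant $\lesssim h_\tau^{-1}$ on $\overline\Omega$. So $\overline\Omega\cap\mathcal B_{\varepsilon h_\tau}(x)\subset P_\tau$ for a fixed $\varepsilon>0$.

Join two multiplier cells when they meet. This graph is connected because $\Gamma$ is. By (M1), all cells at graph distance at most $3r+1$ from $K$ lie within distance $c_rh_K$ of $x$, where $c_r=\sum_{i=0}^{3r+1}\rho^{-i}$.

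If no cell has graph distance $3r$, these cells cover $\Gamma$. Then $h_K\gtrsim\operatorname{diam}\Gamma\gtrsim h_\tau$.

Otherwise choose $K_i$ at graph distance $3i$, for $i=0,\dots,r$. Their patches share no cell, so the $r+1$ functions $\chi_{K_i}$ are linearly independent. If $c_rh_K<\varepsilon h_\tau$, all of them are supported in $P_\tau$. Some nonzero combination of them is then orthogonal to $L(V_h)$, contradicting the rank assumption. This proves $h_\tau\lesssim h_K$.

Let $I_h$ be the Scott–Zhang operator [16]. It maps $V$ into $V_h$ and satisfies

$$
h_\tau^{-1}\|v-I_hv\|_{0,\tau}+|v-I_hv|_{1,\tau}\lesssim|v|_{1,P_\tau}.
$$

We also use Adams' trace inequality [13, Section 1.4]. If a measure on the reference element gives mass $\lesssim t^k$ to every ball of radius $t$, with $k>d-2$, then $H^1$ embeds in its $L^2$ space, with a constant controlled by that bound. By scaling,

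$$
\|e\|_{0,\Gamma\cap\tau}^2\lesssim h_\tau^\alpha\bigl(h_\tau^{-2}\|e\|_{0,\tau}^2+|e|_{1,\tau}^2\bigr).
$$

Let $\mathcal K$ be a family of cells such that $h_\tau\le Rh_K$ whenever $\tau$ meets $K\in\mathcal K$. Summing the last two estimates over $\tau$ gives

$$
\sum_{K\in\mathcal K}h_K^{-\alpha}\|v-I_hv\|_{0,K}^2\lesssim R^\alpha|v|_{1,\Omega}^2.\tag{5.7}
$$

By the first part we may take all cells, with $R\lesssim1$. This gives (H4). ∎

**Theorem 5.6.** *Assume (M1)–(M3), let $\omega$ be given by (5.5), and let $a_0$ be symmetric, continuous and coercive on $V$. For every finite-dimensional $V_h\subset V$ such that $C$ has full row rank, and every $\gamma>0$,*

$$
\nu_j\gtrsim\min\{1,\gamma\}\,\beta_j^2,\qquad j=1,\dots,m.
$$

*If in addition $V_h$ is a Lagrange space, then*

$$
\nu_j\lesssim\max\{1,\gamma\}\,\beta_j^2,\qquad j=1,\dots,m,
$$

*and $\hat\nu_j\simeq\min\{1,\gamma\beta_j^2\}$ for $\gamma\ge1$.*

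*Proof.* Lemmas 5.3 and 5.4 give (H1) and (H2), with constants independent of $V_h$. Coercivity gives (H3), and Lemma 5.5 gives (H4). Apply Theorem 5.1. ∎

Since all eigenvalues are controlled, we can also limit the effect of a local mismatch between the meshes.

**Corollary 5.7.** *In the setting of Theorem 5.6, let $V_h$ be a Lagrange space. There is a mesh-independent $\varepsilon_0>0$ with the following property. Call $K$ resolved if $h_\tau\le\varepsilon_0h_K$ for all $\tau$ meeting $K$. If the multipliers that vanish on all unresolved cells have codimension $r<m$ in $\Lambda_h$, then $\beta_{r+1}\gtrsim1$ and $\nu_{r+1}\gtrsim\min\{1,\gamma\}$.*

*Proof.* For such a multiplier take $v$ from Lemma 5.3, and apply (5.7) to the resolved cells. With fixed $c,c'>0$ this gives

$$
(LI_hv,\mu_h)_H\ge(c-c'\varepsilon_0^{\alpha/2})\|\mu_h\|_{\omega^{-1}}^2,\qquad\|I_hv\|_{1,\Omega}\lesssim\|\mu_h\|_{\omega^{-1}}.
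$$

For small $\varepsilon_0$, min-max yields $\tilde\beta_{r+1}\gtrsim1$. Now use Lemma 4.1 and (5.1). ∎

When every cell is resolved, the same computation shows that $C$ has full row rank.

### 5.2. Example: failure of every constant weight

We adapt the idea of Crouzeix and Thomée [7] that on geometric meshes stability can depend on the norm.

Let $\Omega$ be the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, and let $\Gamma=[0,1]\times\{0\}$. Let $a_0$ be the inner product of $V=H^1(\Omega)$. For $\ell\ge2$ put $x_i=4^{-i}$ for $0\le i\le\ell$, and $x_{\ell+1}=0$. Cut $\Omega$ along the lines $x+y=x_i$ and split each trapezoid by a diagonal. Let $V_h$ be the linear Lagrange space on this mesh, which is shape regular uniformly in $\ell$.

Let $\Lambda_h$ consist of the piecewise constants on $\Gamma$ with breakpoints

$$
x_{i+1}+\tfrac1{21}(x_i-x_{i+1}),\qquad0\le i\le\ell.
$$

There are $m=\ell+2$ cells $K_i$, with $x_i\in K_i$, and (M1)–(M3) hold uniformly.

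**Proposition 5.8.** *For these spaces $\beta_1\gtrsim1$, and the weight (5.5) gives $\nu_1\gtrsim\min\{1,\gamma\}$. For every constant weight and every $\gamma>0$, even if they depend on $\ell$,*

$$
\nu_1\le\nu_1/\nu_m\lesssim0.64^{\,\ell}.
$$

*Proof.* Let the square matrix $E$ map the nodal values $z_i$ of a trace $z\in L(V_h)$ to its cell means. It is tridiagonal and nonnegative, its rows sum to $1$, and its diagonal entries are at least $11/21$. Hence $\|I-E\|_\infty\le20/21$.

Each column of $(I-E)^r$ has at most $2r+1$ nonzero entries, so $\|(I-E)^r\|_2\le\sqrt{2r+1}\,(20/21)^r$. The Neumann series gives $\|E^{-1}\|_2\lesssim1$. In particular, $C$ has full row rank.

For the weight (5.5), $|z|_h$ is the Euclidean norm of the vector of cell means. Extending $z$ by zero values at the nodes off $\Gamma$ gives $v\in V_h$ with

$$
\|v\|_{1,\Omega}^2\lesssim\sum_iz_i^2\lesssim|z|_h^2.
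$$

Thus $\tilde\beta_1\gtrsim1$. Lemmas 4.1 and 5.5 and Theorem 5.6 give the first two claims.

Direct integration shows that the mean of $z$ on $K_0$ is $(11z_0+10z_1)/21$. For $1\le i\le\ell-1$, its mean on $K_i$ is

$$
(z_{i-1}+151z_i+100z_{i+1})/252.
$$

Take $z_0=10$ and $z_1=-11$, choose $z_2,\dots,z_\ell$ so that these means vanish, and set $z_{\ell+1}=0$. The polynomial $100\zeta^2+151\zeta+1$ has one root in $(-1,0)$ and one in $(-1.6,-1)$. Therefore $|z_i|\lesssim1.6^i$.

Only the last two means can be nonzero, and their cells have length $\lesssim4^{-\ell}$. Hence $\|\pi_Hz\|_H^2\lesssim0.64^\ell$, whereas $\|z\|_H\gtrsim1$.

The spaces $L(V_h)$ and $\Lambda_h$ have equal dimension. So $\pi_H\colon L(V_h)\to\Lambda_h$ and its adjoint have the same smallest singular value. Consequently there is $\mu_h\ne0$ with

$$
(Lv,\mu_h)_H^2\lesssim0.64^\ell\|Lv\|_H^2\|\mu_h\|_H^2\qquad\forall v\in V_h.
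$$

Let $\omega$ be constant and put $t=\gamma\omega$. By (5.4) and the trace inequality, $\nu_1\lesssim0.64^\ell\,t/(1+t)$. Taking $v=1$ and $\mu_h=1$ in (5.4) gives $\nu_m\ge t/(1+t)$. Since $\nu_m\le1$, the claim follows. ∎

By Lemma 5.3, the inverse estimate of [1] holds in this example with $s=1/2$ and $h=\min_Kh_K$. So the hypothesis on $c_\kappa$ cannot be dropped from the theorem of [1] while the weight is kept constant.

### 5.3. Accuracy of the augmented scheme

The variational penalty changes the discrete solution. With Lemma 5.4, the standard argument for mixed methods shows that quasi-optimality for $u_h$ is retained. Related error analyses are given in [5, 6].

**Proposition 5.9.** *Under the assumptions of the first part of Theorem 5.6,*

$$
\|u-u_h\|_V\lesssim\frac{\sqrt{1+\gamma}}{\beta_1}\inf_{v_h\in V_h}\|u-v_h\|_V+\inf_{\mu_h\in\Lambda_h}\|\lambda-\mu_h\|_{\Lambda'}.
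$$

*Proof.* Add to $v_h$ the element of $V_h$ of least norm whose image under $B$ is $B(u-v_h)$. By (2.1), the sum $w_h$ satisfies $Bw_h=Bu$ and $\|u-w_h\|_V\le2\beta_1^{-1}\|u-v_h\|_V$. Lemma 5.4 then gives

$$
\tilde a(u-w_h,u-w_h)\lesssim(1+\gamma)\|u-w_h\|_V^2.
$$

The function $e=u_h-w_h$ has $Be=0$. By (1.2) and (3.1), for any $\mu_h\in\Lambda_h$,

$$
\tilde a(e,e)=\tilde a(u-w_h,e)+\langle Le,\lambda-\mu_h\rangle.
$$

Apply the Cauchy–Schwarz inequality, the bound $\|e\|_V^2\lesssim\tilde a(e,e)$, and the triangle inequality. ∎

For the stable example in [1, Section 5.2], this gives the observed rate $O(h)$ in place of the bound $O(h^{1/2})$ derived there.

## 6. Distributed Lagrange multipliers and coefficient jumps

Consider the interface problem of [1, Section 6.3] with constant coefficients. Let $\Omega_2$ be a Lipschitz polytope with $\Gamma=\overline\Omega_2\subset\Omega$. Normalize the background coefficient to $1$, and let the immersed coefficient be $1+J$ with $J\ge1$. Then $V=H_0^1(\Omega)\times H^1(\Omega_2)$, and for $v=(v_1,v_2)$,

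$$
Lv=v_1|_{\Omega_2}-v_2,\qquad a_0(v,v)=|v_1|_{1,\Omega}^2+J|v_2|_{1,\Omega_2}^2.
$$

With $V_h=V_{1,h}\times V_{2,h}$ we have $A=\operatorname{diag}(A_1,A_2)$ and $C=(C_1,\,-C_2)$. We assume the following.

* **(D1)** The immersed mesh is a shape-regular conforming mesh of simplices or parallelotopes. The space $V_{2,h}$ contains its Lagrange space of degree one. The space $\Lambda_h$ contains the constants and satisfies (M1)–(M3).
* **(D2)** The pair $(V_{2,h},\Lambda_h)$ is uniformly inf-sup stable in $H^1(\Omega_2)\times H^1(\Omega_2)'$.
* **(D3)** $V_{1,h}$ is a Lagrange space with $h_\tau\le\delta/2$, where $\delta=\operatorname{dist}(\Omega_2,\partial\Omega)$, and with $h_\tau\lesssim h_K$ whenever $\tau$ meets $K$.

Let $N_2$ be the Gram matrix of the $H^1(\Omega_2)'$ norm on $\Lambda_h$, and set

$$
S_1=C_1A_1^{-1}C_1^T,\qquad\theta_j^2=\operatorname{eig}_j(S_1,N_2).
$$

The numbers $\theta_j$ do not depend on $J$, and some of them may vanish.

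**Theorem 6.1.** *Assume (D1)–(D3) and let $\omega|_K=h_K^{-2}$. With constants independent of $J\ge1$, for all $j$ and $\gamma>0$,*

$$
\min\{1,\gamma\}\bigl(\theta_j^2+J^{-1}\bigr)\lesssim\nu_j\lesssim\max\{1,\gamma\}\bigl(\theta_j^2+J^{-1}\bigr).
$$

*For $\gamma\ge1$ we also have $\hat\nu_j\simeq\min\{1,\gamma(\theta_j^2+J^{-1})\}$.*

*Proof.* We use the norm $\|v\|_V^2=a_0(v,v)+\|v_2\|_{0,\Omega_2}^2$ of [9], for which $c_a=1$. We have $\|Lv\|_{1,\Omega_2}\lesssim\|v\|_V$. Conversely, each $z\in H^1(\Omega_2)$ equals $L(v_1,0)$ for a bounded extension $v_1\in H_0^1(\Omega)$. Hence $N\simeq N_2$ uniformly in $J$.

Lemma 5.3 with $v_2=0$ gives (H1). Lemma 5.4, applied to an extension of $Lv$, gives (H2). Since $1\in\Lambda_h$, we have $|(Lv,1)_H|\lesssim|Lv|_h$. Poincaré's inequality then yields

$$
\|v_2\|_{0,\Omega_2}\lesssim|v_2|_{1,\Omega_2}+|v_1|_{1,\Omega}+|Lv|_h,
$$

which gives (H3). Together with (D2), this also shows that (1.1) is nonsingular.

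For (H4), use a Scott–Zhang operator in each component. The first is covered by (5.7) and (D3). The second satisfies $|I_hv_2|_{1,\Omega_2}+\|v_2-I_hv_2\|_\omega\lesssim|v_2|_{1,\Omega_2}$. None of these constants depends on $J$.

By Theorem 5.1 it remains to show that $\beta_j^2\simeq\theta_j^2+J^{-1}$. We have $S=S_1+S_2$, where

$$
|\boldsymbol\mu|_{S_2}^2=\sup_{0\ne v_2\in V_{2,h}}\frac{(v_2,\mu_h)_H^2}{J|v_2|_{1,\Omega_2}^2+\|v_2\|_{0,\Omega_2}^2}.
$$

Condition (D2) gives $S_2\gtrsim J^{-1}N_2$. Splitting $v_2$ into its mean and the remainder gives

$$
|\boldsymbol\mu|_{S_2}^2\lesssim(1,\mu_h)_H^2+J^{-1}|\boldsymbol\mu|_{N_2}^2.
$$

By (D3), the vertex interpolant of $\min\{1,2\operatorname{dist}(\cdot,\partial\Omega)/\delta\}$ lies in $V_{1,h}$, equals $1$ on $\Omega_2$, and has bounded gradient. So $(1,\mu_h)_H^2\lesssim|\boldsymbol\mu|_{S_1}^2$. Therefore $S\simeq S_1+J^{-1}N_2$, and min-max completes the proof. ∎

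For fixed $\gamma$, the spectrum is thus bounded away from zero uniformly in the meshes and in $J$ exactly when $\theta_1\gtrsim1$. By Corollary 5.7 with $k=d$, this holds if every immersed cell is resolved.

### 6.1. The modified preconditioner

Let the immersed mesh now be quasi-uniform of size $h$, and take $W=h^2M$, where $M$ is the multiplier mass matrix. A change of basis in $\Lambda_h$ does not affect the spectrum, so we may assume $W=I$.

Augmenting the first two block rows algebraically, with parameters $\gamma_1,\gamma_2>0$, gives

$$
\mathcal A_{\gamma_1,\gamma_2}=\begin{pmatrix}A_1+\gamma_1C_1^TC_1&-\gamma_1C_1^TC_2&C_1^T\\ -\gamma_2C_2^TC_1&A_2+\gamma_2C_2^TC_2&-C_2^T\\ C_1&-C_2&0\end{pmatrix}.
$$

Let $\mathcal P_{\gamma_1,\gamma_2}$ be its block upper triangular part, with last diagonal block $-\gamma_1^{-1}I$. This is the modified preconditioner of [1, Section 6.3]. It was introduced in [3], which studies the limiting behavior of its spectrum in the parameters and the jump.

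**Theorem 6.2.** *Assume (D1)–(D3), a quasi-uniform immersed mesh, and $\theta_1\gtrsim1$.*

*(i) There are $t_0,c>0$, independent of the meshes, of $\gamma_1$ and of $J\ge1$, such that for $\gamma_2=th^2$ with $0<t\le t_0$,*

$$
\operatorname{Spec}\bigl(\mathcal P_{\gamma_1,\gamma_2}^{-1}\mathcal A_{\gamma_1,\gamma_2}\bigr)\subset\bigl[c^{-1}\min\{1,\gamma_1\},\ 1+c/t\bigr].
$$

*(ii) If $\gamma_1$, $\gamma_2$ and $J$ are fixed, this matrix has an eigenvalue of modulus $O(h^2)$ as $h\to0$.*

*Proof.* For $i=1,2$, define $F_i$ by $|\mathbf q|_{F_i}^2=\min\{\mathbf v^TA_i\mathbf v:C_i\mathbf v=\mathbf q\}$. As in (5.3),

$$
C_i(A_i+\gamma_iC_i^TC_i)^{-1}C_i^T=(F_i+\gamma_iI)^{-1}.
$$

Lemma 5.3 and the embedding $L^2(\Omega_2)\subset H^1(\Omega_2)'$ give $I\lesssim N_2\le h^{-2}I$. Stability of the two pairs gives $F_1\simeq N_2^{-1}$ and $F_2\lesssim JN_2^{-1}$. If $v_2$ attains $|\mathbf q|_{F_2}$, then (2.1), Poincaré's inequality and $1\in\Lambda_h$ give

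$$
|\mathbf q|_{N_2^{-1}}^2\le\|v_2\|_{1,\Omega_2}^2\lesssim|v_2|_{1,\Omega_2}^2+(v_2,1)_H^2\lesssim|\mathbf q|_{F_2}^2+h^2\mathbf q^T\mathbf q.
$$

In summary,

$$
h^2I\lesssim F_1\lesssim I,\qquad F_2\lesssim JF_1,\qquad F_1\lesssim F_2+h^2I.\tag{6.1}
$$

Let $\nu\ne1$, and consider the eigenvalue equations for $(\mathbf u_1,\mathbf u_2,\boldsymbol\lambda)$. Put $\mathbf p=C_1\mathbf u_1$ and $\mathbf q=C_2\mathbf u_2$. The first two block rows determine $\mathbf u_1$ and $\mathbf u_2$ from $(\mathbf p,\mathbf q,\boldsymbol\lambda)$. The equations are therefore equivalent to

$$
\begin{aligned}
(F_1+\gamma_1I)\mathbf p&=\gamma_1\mathbf q-\boldsymbol\lambda,\\
(1-\nu)(F_2+\gamma_2I)\mathbf q&=\gamma_2\mathbf p+(1-\nu)\boldsymbol\lambda,\\
\mathbf q&=\mathbf p+\nu\boldsymbol\lambda/\gamma_1.
\end{aligned}
$$

Set

$$
X=(I+F_1/\gamma_1)^{-1},\qquad Y=(F_2+\gamma_2I)^{-1}(F_1+F_2).
$$

The first and third equations amount to $(1-\nu)\boldsymbol\lambda=-F_1\mathbf p$ and $(1-\nu)\mathbf q=\mathbf p-\nu X^{-1}\mathbf p$. The second then becomes $XY\mathbf p=\nu\mathbf p$. So the preconditioned matrix and $XY$ have the same eigenvalues other than $1$.

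For (i), use (6.1) to choose $t_0\le1$ such that $D=F_1-\gamma_2I$ is SPD. The matrices $X$ and $Y=I+(F_2+\gamma_2I)^{-1}D$ are both self-adjoint in the inner product defined by $D$. By (6.1), the spectrum of $X$ lies in $[c^{-1}\min\{1,\gamma_1\},1]$. Also

$$
D\le F_1\lesssim t^{-1}(F_2+\gamma_2I),
$$

so the spectrum of $Y$ lies in $[1,1+c/t]$. Since $XY$ is similar to $X^{1/2}YX^{1/2}$, claim (i) follows.

For (ii), constants may depend on $\gamma_1$, $\gamma_2$ and $J$. With $\Phi=F_1+F_2$, the matrix $(XY)^{-1}$ is similar to $\gamma_2\Phi^{-1}+R$, where

$$
R=\Phi^{-1/2}\bigl(F_2+\gamma_1^{-1}(F_2+\gamma_2I)F_1\bigr)\Phi^{-1/2}.
$$

We have $\|R\|_2\lesssim1$, because $\|\Phi^{-1/2}F_i^{1/2}\|_2\le1$ and $\|F_i\|_2\lesssim1$.

Moreover $\Phi^{-1}\simeq N_2$. The eigenvalues of $h^2N_2$ are the Ritz values on $\Lambda_h$ of the compact operator $(I-\Delta)^{-1}$ on $L^2(\Omega_2)$ with Neumann conditions. The largest equals $1$, since $1\in\Lambda_h$. Hence the largest eigenvalue $\xi$ of $\gamma_2\Phi^{-1}$ satisfies $\xi\simeq h^{-2}$. By min-max and compactness, at most $n_0$ of its eigenvalues lie in $[\xi/2,\xi]$, with $n_0$ independent of $h$.

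By the Bauer–Fike theorem, for $0\le\vartheta\le1$ the spectrum of $\gamma_2\Phi^{-1}+\vartheta R$ lies in the closed discs of radius $\|R\|_2$ around the eigenvalues of $\gamma_2\Phi^{-1}$. For small $h$ we have $2n_0\|R\|_2<\xi/2$. The connected component containing $\xi$ then consists of at most $n_0$ discs and lies in $\{\operatorname{Re}\zeta\ge\xi/2\}$. By continuity in $\vartheta$, it contains an eigenvalue of $(XY)^{-1}$. The reciprocal of this eigenvalue has modulus at most $2/\xi=O(h^2)$, and it differs from $1$ for small $h$. ∎

Part (ii) is asymptotic. It does not conflict with the nearly constant iteration counts reported in [1] for $\gamma_2=10^{-2}$ on a finite range of meshes.

## 7. Conclusions, practical guidelines and outlook

In the setting of Theorem 5.6, the locally weighted AL preconditioner reproduces the discrete inf-sup spectrum, eigenvalue by eigenvalue and up to constant factors. The inverse estimate, the control of the fluctuation term and quasi-optimality for $u_h$ need no separate verification. Only inf-sup stability remains to be checked, and for fixed $\gamma$ it is also necessary.

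The analysis suggests three rules.

* On graded meshes, scale the penalty and the multiplier mass matrix cell by cell.
* For large coefficient jumps at fixed $\gamma$, make the background space stable against the multiplier space on its own.
* In the modified preconditioner, take $\gamma_2$ to be a small fixed multiple of $h^2$.

Our constants depend on shape regularity and on the polynomial degrees. Anisotropic multiplier meshes, bounds uniform in the multiplier degree, and inexact block solves are not treated here.
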